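\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\prhl}{\ensuremath{\mathsf{pRHL}}}
\newcommand{\xprhl}{\ensuremath{{\times}\mathsf{pRHL}}}
\newcommand{\xplus}{\ensuremath{{\times}\mathsf{pRHL}^{+}}}
\newcommand{\sem}[2]{\llbracket #1\rrbracket_{#2}}
\newcommand{\J}[4]{\{#1\}\;#2\sim #3\;\{#4\}}
\newcommand{\JP}[5]{\{#1\}\;#2\sim #3\;\{#4\}\leadsto #5}
\newcommand{\kw}[1]{\mathbf{#1}}
\newcommand{\rnd}{\stackrel{\$}{\gets}}
\newcommand{\hd}{\mathsf{hd}}
\newcommand{\tl}{\mathsf{tl}}
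\newcommand{\nil}{\mathsf{nil}}
\newcommand{\pick}{\mathsf{pick}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\rep}{\mathcal{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Bern}{Bern}

\title{A Relatively Complete Logic for Probabilistic Product Programs,\\ and When Such Programs Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A derivation in the relational logic \xprhl{} of Barthe, Gr\'egoire, Hsu and Strub yields a \emph{product program}, which samples from a coupling of two probabilistic programs. The logic was proved relatively complete for terminating deterministic programs. Later logics are complete for probabilistic programs, but they certify that a coupling exists and give no program that samples it. We address this gap for while programs with primitive recursive expressions and finitely supported rational sampling instructions.

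First, we add one rule to \xprhl{} and prove that the resulting logic is sound, and complete relative to arithmetic, with no termination assumption. Every product program is derivable, up to equality of output distributions.

Second, we study when a product program exists. For almost surely terminating programs, every valid \prhl{} judgment with a semi-decidable post-condition has an exact one. If the post-condition is decidable, the product can be chosen to minimize any given computable cost with nonnegative rational values, among all couplings that satisfy the post-condition. For programs that may diverge we prove a dichotomy. Fix a semi-decidable relation on outputs, and fix the termination probability as a function of an input. All valid judgments with these data have product programs if and only if the relation is difunctional or the probability is computable wherever it is positive. Our products are executable, but we do not bound their running time.
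\end{abstract}

\section{Introduction}

A \emph{coupling} of two random processes is a joint distribution under which each process keeps its own law. A well-chosen coupling turns a comparison between distributions into a statement about pairs of samples~\cite{Lindvall}. If the two samples always agree, the distributions are equal. If the first never exceeds the second, one distribution dominates the other. If they rarely differ, the distributions are close.

Probabilistic relational Hoare logic (\prhl)~\cite{BGZ09} applies this idea to programs~\cite{BEGHSS15}. Its judgment $\J{\Phi}{c_1}{c_2}{\Psi}$ says that, from inputs related by $\Phi$, the outputs of $c_1$ and $c_2$ have a coupling supported on $\Psi$. Barthe, Gr\'egoire, Hsu and Strub~\cite{BGHS17} showed that a derivation contains more than this: it describes a third program, the \emph{product}, whose output distribution is the coupling. Their logic \xprhl{} builds the product along with the proof, and the product can then be run, or analyzed to bound a mixing time. They prove that \xprhl{} is sound, and relatively complete for terminating deterministic programs. They also point out that its couplings are causal, which limits what it can prove about probabilistic programs.

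Completeness for probabilistic programs has since been obtained by another route. Avanzini, Barthe, Davoli and Gr\'egoire~\cite{eRHL} derive all valid \prhl{} judgments about almost surely terminating programs in a quantitative logic. Sun, Kulicki and Jiang~\cite{SKJ} recently removed the termination assumption, with a calculus that is complete relative to first-order arithmetic. Both results use Strassen's theorem~\cite{Strassen} to trade the coupling for a family of inequalities between its marginals. The judgment is proved, but no product comes out of the proof.

Two questions therefore remain. Can a logic derive every product program? And does every valid judgment have one? The second question does not depend on the choice of rules, and its answer is not always yes. Let $\mathsf{run}(z)$ be a deterministic command that terminates exactly when Turing machine $z$ halts, and consider
\begin{equation}\label{eq:example}
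\begin{aligned}
c_1&\triangleq x_1\rnd\{0,1\};\ \kw{if}\ x_1=1\ \kw{then}\ \mathsf{run}(z_1),\\
c_2&\triangleq x_2\rnd\{0,1\};\ \kw{if}\ x_2=0\ \kw{then}\ \mathsf{run}(z_2).
\end{aligned}
\end{equation}
The judgment $\J{z_1=z_2}{c_1}{c_2}{x_1\le x_2}$ is valid. If the machine halts, both outputs are uniform and the coupling must make them equal. If it does not, the coupling must put mass $1/2$ on $(0,1)$. A product would thus have an execution ending in $(0,1)$ exactly when the machine runs forever. Executions can be enumerated, so there is no product.

The difficulty is that a program cannot take back probability that it has given to an output, while a matching may have to be revised when new outputs are discovered. Our main observation is that these revisions can be controlled when the termination probability is known. If mass $\delta$ is still undiscovered, then no single pair of outputs has to be revised by more than $O(\delta)$, however many outputs there are and whatever cost is being minimized. The rest of the mass on that pair can safely be committed. In the limit this produces an exact coupling, and even an optimal one.

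\paragraph{Summary of contributions.}
We work with while programs whose expressions are primitive recursive and whose sampling instructions have finite support and rational probabilities. Output distributions may have infinite support and irrational probabilities.
\begin{itemize}
\item We extend \xprhl{} by one rule. The resulting logic \xplus{} is sound, and it is relatively complete for all programs, including those that may diverge: it derives every product program, up to equality of output distributions (Theorems~\ref{thm:sound} and~\ref{thm:complete}).
\item We show that a valid \prhl{} judgment with a semi-decidable post-condition is derivable, with an exact product, in two cases (Theorem~\ref{thm:extract}). The first is when the termination probability is computable wherever it is positive, as it is for almost surely terminating programs. If the post-condition is decidable, the product can then be made optimal for any computable nonnegative rational cost. The second is when the post-condition is difunctional, as equality of outputs is.
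\item We show that these two cases are exhaustive, as conditions on the output relation and the termination probability (Theorem~\ref{thm:dichotomy}). For diverging programs even approximate products can fail to exist (Proposition~\ref{prop:approx}). If products may consult arithmetical oracles, then every valid \prhl{} judgment becomes derivable, so completeness in the sense of~\cite{SKJ} follows as a corollary (Corollary~\ref{cor:oracle}).
\end{itemize}

\section{Preliminaries}

A \emph{sub-distribution} on a countable set $A$ is a function $\mu:A\to[0,1]$ whose \emph{weight} $|\mu|=\sum_a\mu(a)$ is at most $1$. We write $[\varphi]$ for $1$ if $\varphi$ holds and $0$ otherwise. For an absolutely summable $f:A\times B\to\RR$, we collect the two marginals in one function $\partial f$ on the disjoint union $A\sqcup B$:
\[
\partial f(a)=\sum_{b}f(a,b),\qquad \partial f(b)=\sum_a f(a,b).
\]

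\begin{definition}
Let $\mu_1,\mu_2$ be sub-distributions on $A,B$, and let $\Psi\subseteq A\times B$. A sub-distribution $\gamma$ on $A\times B$ is a \emph{$\Psi$-coupling} of $\mu_1$ and $\mu_2$ if $\supp\gamma\subseteq\Psi$ and $\partial\gamma$ equals $\mu_1$ on $A$ and $\mu_2$ on $B$.
\end{definition}

Coupled sub-distributions have the same weight. A coupling of images of $\mu_1$ and $\mu_2$, such as the laws of two output variables, always lifts to a coupling of $\mu_1$ and $\mu_2$: draw the two images, and then draw each preimage from its conditional law.

\begin{definition}
A relation $\Psi\subseteq A\times B$ is \emph{difunctional} if $(a,b),(a,b'),(a',b)\in\Psi$ implies $(a',b')\in\Psi$.
\end{definition}

Every relation of the form $f(a)=g(b)$ is difunctional. The order on $\{0,1\}$ is not.

Booleans, integers, rationals, tuples and lists are coded as natural numbers in the usual primitive recursive way, bijectively in the case of tuples and lists. A set is \emph{semi-decidable} if it is computably enumerable. A real-valued function is \emph{computable on a set $D$} if an algorithm, given $x\in D$ and $k$, returns a rational within $2^{-k}$ of its value at $x$. It is \emph{lower semicomputable on $D$} if an algorithm, given $x\in D$, enumerates the rationals below that value. Nothing is required of either algorithm outside $D$.

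\section{A Complete Logic for Product Programs}

\subsection{Language}

We use the commands of~\cite{BGHS17}:
\[
c::=\kw{skip}\mid\kw{abort}\mid x\gets e\mid x\rnd g\mid c;c\mid \kw{if}\ e\ \kw{then}\ c\ \kw{else}\ c\mid\kw{while}\ e\ \kw{do}\ c .
\]
That paper leaves the expression language open. We must fix it, since a language with arbitrary primitive distributions could name any coupling in one instruction. Variables hold natural numbers. Expressions $e$ denote exactly the primitive recursive functions of the memory. A distribution expression $g$ is an expression whose value is read as a finite table of outcomes, with rational probabilities that sum to $1$; an ill-formed table is read as the point mass at $0$. We write $g(v)$ for the probability of $v$. Assigning or sampling a tuple abbreviates assigning or sampling its code and then decoding it. Every command can thus be executed on a machine with a fair coin.

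For a memory $m$, the sub-distribution $\sem{c}{m}$ gives each memory $a$ the total probability of the finite executions of $c$ from $m$ that end in $a$. An execution that reaches $\kw{abort}$ has no final memory. A command is \emph{lossless} if $|\sem{c}{m}|=1$ for all $m$.

A judgment concerns commands $c_1,c_2$ over disjoint, finite, nonempty sets of variables $X_1,X_2$. We identify a memory $m$ over $X_1\cup X_2$ with the pair $(m_1,m_2)$ of its restrictions. Assertions $\Phi,\Psi$ are formulas of first-order arithmetic, with symbols for the expressions, whose free variables lie in $X_1\cup X_2$. A product is a command over $X_1\cup X_2$ that may also contain blocks $\kw{local}\ \bar z\ \kw{in}\ c$. Such a block sets the fresh variables $\bar z$ to $0$, runs $c$, and discards them. The loop counters that \xprhl{} introduces are treated as local variables.

\begin{definition}[Validity]
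The \prhl{} judgment $\J{\Phi}{c_1}{c_2}{\Psi}$ is \emph{valid} if $\sem{c_1}{m_1}$ and $\sem{c_2}{m_2}$ have a $\Psi$-coupling for each $m\models\Phi$. A command $c$ is a \emph{product} for this judgment if $\sem{c}{m}$ is such a coupling for each $m\models\Phi$. In that case the judgment $\JP{\Phi}{c_1}{c_2}{\Psi}{c}$ is \emph{valid}.
\end{definition}

\subsection{Proof System}

Derivability is always relative to the true sentences of first-order arithmetic, which discharge the side conditions. We keep all the rules of \xprhl{} and need only two facts about them.

\begin{theorem}[Barthe, Gr\'egoire, Hsu and Strub~\cite{BGHS17}]\label{thm:source}\leavevmode
\begin{enumerate}
\item[(a)] Each rule of \xprhl{} leads from valid premises to a valid conclusion.
\item[(b)] Suppose that $c_1,c_2$ contain no sampling and no $\kw{abort}$, and that each of their loops terminates from every memory. If the Hoare triple $\{\Phi\}\,c_1;c_2\,\{\Psi\}$ is true, then $\JP{\Phi}{c_1}{c_2}{\Psi}{c}$ is derivable for some $c$.
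\end{enumerate}
\end{theorem}

Part (a) is the inductive step of their soundness theorem. It depends only on the semantics of the products in the premises, so blocks cause no difficulty. Part (b) is their completeness theorem combined with Cook's theorem~\cite{Cook}, which says that every true partial correctness triple is derivable in Hoare logic relative to arithmetic. Concretely, one takes Hoare derivations of $\{\Phi\}\,c_1\,\{\Xi\}$ and $\{\Xi\}\,c_2\,\{\Psi\}$, copies them with the left and right one-sided rules, and composes the results. The termination hypothesis discharges the side conditions of the one-sided loop rules.

Our new rule reduces a probabilistic judgment to the situation of part (b). It first chooses the random values of both runs jointly, and then replays the two programs on these values. We describe the two stages in reverse order.

\paragraph{Replay.}
A \emph{tape} is a finite list of values. Given a command $c$ and fresh variables $t$ and $p$, Figure~\ref{fig:replay} defines a deterministic command $\widehat c$ that reads its samples from the tape $t$ and accumulates their probability in $p$. Each loop iteration also consumes a $0$ from the tape, so that replay terminates even when $c$ does not. When $\widehat c$ is started from $m$ with $t=s$, we write $P_c(m,s)$ for the final value of $p$ and $O_c(m,s)$ for the final values of the original variables. If $c$ has blocks, we first rename its local variables apart and initialize them by assignments, and we omit them from $O_c$.

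\begin{figure}[t]
\begin{align*}
\widehat c&\triangleq p\gets1;\ \rep(c);\ p\gets p\cdot[t=\nil]\\[1ex]
\rep(\kw{skip})&\triangleq\kw{skip}\qquad\quad
\rep(\kw{abort})\triangleq p\gets0\qquad\quad
\rep(x\gets e)\triangleq x\gets e\\
\rep(x\rnd g)&\triangleq\kw{if}\ t=\nil\ \kw{then}\ p\gets0\ \kw{else}\ (p\gets p\cdot g(\hd\,t);\ x\gets\hd\,t;\ t\gets\tl\,t)\\
\rep(c;c')&\triangleq\rep(c);\rep(c')\\
\rep(\kw{if}\ e\ \kw{then}\ c\ \kw{else}\ c')&\triangleq\kw{if}\ e\ \kw{then}\ \rep(c)\ \kw{else}\ \rep(c')\\
\rep(\kw{while}\ e\ \kw{do}\ c)&\triangleq\bigl(\kw{while}\ e\wedge t\ne\nil\ \kw{do}\ (p\gets p\cdot[\hd\,t=0];\ t\gets\tl\,t;\ \rep(c))\bigr);\\
&\qquad p\gets p\cdot[\neg e]
\end{align*}
\caption{Replaying a command on a tape}\label{fig:replay}
\end{figure}

\begin{lemma}\label{lem:tapes}
Each loop of $\widehat c$ terminates from every memory, the functions $P_c$ and $O_c$ are primitive recursive, and
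\[
\sem{c}{m}(a)=\sum_s P_c(m,s)\,[O_c(m,s)=a].
\]
\end{lemma}

\begin{proof}
No statement lengthens $t$, and each loop iteration shortens it. The number of iterations of a loop is therefore bounded by the length of $t$ on entry, which gives the first two claims.

Record a terminating execution of $c$ by listing, in order, each sampled value and a $0$ for each entry into a loop body. On this tape, $\widehat c$ follows the execution and ends with $p$ equal to its probability. In particular, distinct executions have distinct records. Conversely, suppose $P_c(m,s)>0$. Once $p$ is zero it stays zero, so the replay met no $\kw{abort}$, never ran out of tape, read a $0$ at each loop entry, left each loop with its guard false, and used up the tape. Hence $s$ is the record of a terminating execution. The formula follows by summing over executions.
\end{proof}

\paragraph{Choosing the tapes.}
Let $\bar x$ list the variables in $X_1\cup X_2$. A \emph{plan} consists of three expressions $q(\bar x,n)$, $\tau_1(\bar x,n)$ and $\tau_2(\bar x,n)$, where $q$ takes nonnegative rational values. Its $n$-th entry says that the pair of tapes $(\tau_1,\tau_2)$ is to be used with probability $q$. The entry is selected by
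\begin{align*}
\pick(q)\triangleq{}& n\gets0;\ r\gets1;\ \ok\rnd\Bern(q/r);\\
&\kw{while}\ \neg\ok\ \kw{do}\ (r\gets r-q;\ n\gets n+1;\ \ok\rnd\Bern(q/r)).
\end{align*}
Here $\Bern(u)$ is true with probability $u$, clipped to $[0,1]$, and division by zero yields $0$. Suppose $\sum_nq(m,n)\le1$. By induction on $n$, trial $n$ is reached with probability $1-\sum_{j<n}q(m,j)$, which is then the value of $r$. So $\pick(q)$ returns $n$ with probability $q(m,n)$, and diverges with the remaining probability.

\paragraph{The rule.}
The logic \xplus{} consists of \xprhl{} and the rule [\textsc{Replay}] of Figure~\ref{fig:rule}. The first two premises are ordinary Hoare triples for deterministic programs, with logical variables $\bar u$ and $s$. They say that the plan uses each tape with the right probability. Their post-conditions are arithmetical: every partial sum is at most $p_i$, and for each $k$ some partial sum exceeds $p_i-2^{-k}$. The last premise is a judgment over the variables $X_i\cup\{t_i,p_i\}$. It says that paired tapes lead to related outputs.

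\begin{figure}[t]
\[
\textsc{Replay}\quad
\frac{\begin{array}{c}
\bigl\{\Phi\wedge\bar x=\bar u\wedge t_i=s\bigr\}\ \ \widehat{c_i}\ \ \bigl\{p_i=\sum_n q(\bar u,n)\,[\tau_i(\bar u,n)=s]\bigr\}\qquad(i=1,2)\\[1ex]
\JP{\Phi\wedge\exists n.\ q>0\wedge t_1=\tau_1\wedge t_2=\tau_2}{\widehat{c_1}}{\widehat{c_2}}{\Psi}{c_0}
\end{array}}
{\JP{\Phi}{c_1}{c_2}{\Psi}{\kw{local}\ \bar z\ \kw{in}\ (\pick(q);\ t_1\gets\tau_1;\ t_2\gets\tau_2;\ c_0)}}
\]
\caption{The new rule. The variables $\bar z=n,r,\ok,t_1,t_2,p_1,p_2$ are fresh, and $\widehat{c_i}$ uses $t_i,p_i$.}\label{fig:rule}
\end{figure}

\subsection{Soundness and Relative Completeness}

When the initial memory $m$ is fixed, we abbreviate $\mu_i=\sem{c_i}{m_i}$, $P_i(s)=P_{c_i}(m_i,s)$ and $O_i(s)=O_{c_i}(m_i,s)$.

\begin{theorem}[Soundness]\label{thm:sound}
If $\JP{\Phi}{c_1}{c_2}{\Psi}{c}$ is derivable in \xplus, then it is valid.
\end{theorem}

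\begin{proof}
By Theorem~\ref{thm:source}(a), only [\textsc{Replay}] needs to be checked. Fix $m\models\Phi$ and omit it from $q$ and $\tau_i$. Since $\widehat{c_i}$ terminates, the Hoare premises give
\begin{equation}\label{eq:plan}
\sum_nq(n)\,[\tau_i(n)=s]=P_i(s)\qquad\text{for every tape $s$ and $i=1,2$.}
\end{equation}
Summing over $s$ gives $\sum_nq(n)=|\mu_1|\le1$, so $\pick(q)$ returns $n$ with probability $q(n)$. If $q(n)>0$, then $c_0$ starts in a memory that satisfies the pre-condition of the last premise. Its output is then a $\Psi$-coupling of two point masses. So it terminates almost surely, and the values it leaves in $\bar x$ are $(O_1(\tau_1(n)),O_2(\tau_2(n)))$, which satisfy $\Psi$. By~\eqref{eq:plan} and Lemma~\ref{lem:tapes}, the $i$-th marginal of the product at $a$ is
\[
\sum_nq(n)\,[O_i(\tau_i(n))=a]=\sum_sP_i(s)\,[O_i(s)=a]=\mu_i(a).\qedhere
\]
\end{proof}

\begin{theorem}[Relative completeness]\label{thm:complete}
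If $\JP{\Phi}{c_1}{c_2}{\Psi}{c}$ is valid, then \xplus{} derives $\JP{\Phi}{c_1}{c_2}{\Psi}{c'}$ for some $c'$ such that $\sem{c'}{m}=\sem{c}{m}$ for all $m\models\Phi$.
\end{theorem}

\begin{proof}
The product $c$ couples outputs, and we must lift it to a plan that couples tapes. For a memory $m$, let $P_0(s)=P_c(m,s)$ and $(o_1(s),o_2(s))=O_c(m,s)$. Order the tapes by their codes. For $i=1,2$, define half-open intervals with rational endpoints by
\begin{align*}
I_i(s)&=\bigl[\ell,\ \ell+P_i(s)\bigr),&\text{where }\ \ell&=\sum_{s'<s}P_i(s')\,[O_i(s')=O_i(s)],\\
K_i(s)&=\bigl[\ell',\ \ell'+P_0(s)\bigr),&\text{where }\ \ell'&=\sum_{s'<s}P_0(s')\,[o_i(s')=o_i(s)].
\end{align*}
Let $L_i(s_0,s)$ be the length of $K_i(s_0)\cap I_i(s)$ if $o_i(s_0)=O_i(s)$, and $0$ otherwise. For $n$ coding the triple $(s_0,s_1,s_2)$, put
\[
q(m,n)=\frac{L_1(s_0,s_1)\,L_2(s_0,s_2)}{P_0(s_0)},\qquad\tau_i(m,n)=s_i,
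\]
with $q(m,n)=0$ if $P_0(s_0)=0$. Only finite sums occur in these definitions, so $q,\tau_1,\tau_2$ are expressions by Lemma~\ref{lem:tapes}.

Now let $m\models\Phi$ and let $a$ be a memory over $X_i$. The intervals $I_i(s)$ with $O_i(s)=a$ partition $[0,\mu_i(a))$. So do the intervals $K_i(s_0)$ with $o_i(s_0)=a$, because $\mu_i$ is a marginal of $\sem{c}{m}$. Therefore
\begin{equation}\label{eq:L}
\sum_sL_i(s_0,s)=P_0(s_0),\qquad\sum_{s_0}L_i(s_0,s)=P_i(s).
\end{equation}
Summing $q$ over $s_2$ and then over $s_0$ gives $P_1(s_1)$, and symmetrically for $P_2(s_2)$. Thus~\eqref{eq:plan} holds. The two Hoare premises are true, and hence derivable by Cook's theorem.

If $q(m,n)>0$, then $P_0(s_0)>0$ and $(O_1(s_1),O_2(s_2))=O_c(m,s_0)$. This memory lies in the support of $\sem{c}{m}$, so it satisfies $\Psi$. The last premise is therefore derivable by Lemma~\ref{lem:tapes} and Theorem~\ref{thm:source}(b). Let $c'$ be the product that [\textsc{Replay}] constructs. On entry $(s_0,s_1,s_2)$ it outputs $O_c(m,s_0)$, and by~\eqref{eq:L} the entries with a given $s_0$ have total probability $P_0(s_0)$. Hence $\sem{c'}{m}=\sem{c}{m}$ by Lemma~\ref{lem:tapes}.
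\end{proof}

\section{From Couplings to Product Programs}

By the last two theorems, a \prhl{} judgment can be derived in \xplus{} exactly when it has a product. We now construct products from the mere existence of couplings.

\begin{definition}
The command $c_1$ has \emph{computable weight on $\Phi$} if the function $m\mapsto|\sem{c_1}{m_1}|$ is computable on the set of memories $m\models\Phi$ at which it is positive.
\end{definition}

Lossless commands and deterministic commands have computable weight, since the algorithm can always answer $1$. So do commands that reach only finitely many configurations from each input, since their weight can be found by solving a linear system.

\begin{definition}
A \emph{cost} is a function $d$ from memories over $X_1\cup X_2$ to $\QQ_{\ge0}$ whose exact value can be computed. It need not be bounded. Write $\cost(\gamma)=\sum_{a,b}d(a,b)\gamma(a,b)$, which may be infinite. A product $c$ is \emph{$d$-optimal} if, for each $m\models\Phi$, we have $\cost(\sem{c}{m})\le\cost(\nu)$ for every $\Psi$-coupling $\nu$ of $\mu_1$ and $\mu_2$, whether or not $\nu$ is computable.
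\end{definition}

\begin{theorem}[Extraction]\label{thm:extract}
Let $\J{\Phi}{c_1}{c_2}{\Psi}$ be a valid \prhl{} judgment with $\Psi$ semi-decidable. Suppose that
\begin{enumerate}
\item[(a)] $c_1$ has computable weight on $\Phi$, or
\item[(b)] $\Psi$ is difunctional.
\end{enumerate}
Then \xplus{} derives $\JP{\Phi}{c_1}{c_2}{\Psi}{c}$ for some $c$. In case (a), if $\Psi$ is decidable and $d$ is a cost, then $c$ can be chosen to be $d$-optimal.
\end{theorem}

The proof builds $c$ effectively from $c_1$, $c_2$ and the algorithms assumed in the statement. It never tests $\Phi$. Thus, for two lossless programs and a semi-decidable $\Psi$, one product works on every input at which a $\Psi$-coupling exists.

\subsection{Enumerating a Coupling}

A family $(\gamma_m)_{m\models\Phi}$ of sub-distributions on memories is \emph{enumerable} if an algorithm, given $m\models\Phi$, prints a finite or infinite sequence of pairs $(u,a)$ with $u\in\QQ_{\ge0}$, such that $\gamma_m(a)$ is the sum of the numbers printed with $a$. Equivalently, $\gamma_m(a)$ is lower semicomputable in $m\models\Phi$ and $a$: partial sums give lower bounds, and conversely one prints the increase whenever a better lower bound is found. The following fact is standard~\cite{ZL}.

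\begin{lemma}\label{lem:enum}
A family $(\gamma_m)_{m\models\Phi}$ is enumerable if and only if some command $c$, possibly with blocks, satisfies $\sem{c}{m}=\gamma_m$ for all $m\models\Phi$.
\end{lemma}

\begin{proof}
Given $c$, print $(P_c(m,s),O_c(m,s))$ for each tape $s$. Conversely, let $(q(m,n),o(m,n))$ be the pair printed at step $n$ of the algorithm, or $(0,m)$ if nothing is printed at that step. Running a machine for $n$ steps is primitive recursive, so $q$ and $o$ are expressions. Take $\kw{local}\ n,r,\ok\ \kw{in}\ (\pick(q);\ \bar x\gets o)$.
\end{proof}

By Lemma~\ref{lem:enum} and Theorem~\ref{thm:complete}, Theorem~\ref{thm:extract} will follow once we enumerate suitable couplings.

\subsection{Stability of Optimal Flows}

Let $A$ and $B$ be the sets of memories over $X_1$ and $X_2$. A \emph{circuit} is a finitely supported function $\chi:A\times B\to\{-1,0,1\}$ with $\partial\chi=0$. It \emph{conforms} to $f$ if $\chi(e)f(e)>0$ for every pair $e$ with $\chi(e)\ne0$. The next lemma is a countable version of flow decomposition~\cite{AMO}.

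\begin{lemma}\label{lem:cycles}
Every absolutely summable $f:A\times B\to\RR$ can be written as $f=h+\sum_j\lambda_j\chi_j$, where the $\lambda_j$ are nonnegative, the $\chi_j$ are countably many circuits conforming to $f$, the function $h$ lies pointwise between $0$ and $f$, and
\[
\|h\|_\infty\le\tfrac12\|\partial f\|_1 .
\]
If $f$ is finitely supported and rational, then so is $h$.
\end{lemma}

\begin{proof}
Form a directed graph on $A\sqcup B$, with an arc from $a$ to $b$ if $f(a,b)>0$ and an arc from $b$ to $a$ if $f(a,b)<0$. The arc carries the load $|f(a,b)|$. List the finite simple directed cycles. For the $j$-th cycle, let $\chi_j$ be the sign of $f$ on its arcs and $0$ elsewhere. This is a circuit conforming to $f$. Process the cycles in order: let $\lambda_j$ be the least load remaining on the $j$-th cycle, and subtract $\lambda_j\chi_j$. Loads decrease and stay nonnegative, so the remainders converge pointwise to some $h$ between $0$ and $f$. By dominated convergence, $\partial h=\partial f$. If $f$ is finitely supported and rational, the process is finite and stays within the rationals.

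Keep only the arcs on which $h\ne0$. No directed cycle survives, because each cycle lost an arc when it was processed. Take a surviving arc from $u$ to $v$, and let $S$ consist of $v$ and all vertices reachable from it. Then $u\notin S$, and no arc leaves $S$. So the load of this arc is at most the net inflow into $S$. By absolute summability, that is the sum of the net inflows at the vertices of $S$. The net inflow is $\partial f(b)$ at $b\in B$ and $-\partial f(a)$ at $a\in A$. These numbers sum to zero over $A\sqcup B$, so their sum over $S$ is at most $\frac12\|\partial f\|_1$.
\end{proof}

Fix $\Psi$ and a cost $d$. A \emph{flow} is a finitely supported function $\sigma:A\times B\to\QQ_{\ge0}$ with $\supp\sigma\subseteq\Psi$. It is \emph{optimal} if it has least cost among the flows with the same marginals. Those flows are the rational points of a nonempty bounded rational polytope, so an optimal one exists. If $\Psi$ is decidable, then optimality can be decided by linear programming.

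\begin{lemma}\label{lem:stable}
If $\rho$ is an optimal flow and $\sigma$ is any flow, then there is an optimal flow $\rho'$ with $\partial\rho'=\partial\sigma$ and $\|\rho'-\rho\|_\infty\le\frac12\|\partial\sigma-\partial\rho\|_1$.
\end{lemma}

\begin{proof}
We may assume that $\sigma$ is optimal. Apply Lemma~\ref{lem:cycles} to $f=\sigma-\rho$, and let $\zeta=f-h$, so that $\partial\zeta=0$. Both $\rho+\zeta$ and $\rho'=\rho+h=\sigma-\zeta$ are rational and lie pointwise between $\rho$ and $\sigma$, so both are flows. The first has the marginals of $\rho$, and optimality of $\rho$ gives $\cost(\zeta)\ge0$. The second has the marginals of $\sigma$ and costs $\cost(\sigma)-\cost(\zeta)\le\cost(\sigma)$, so it is optimal. The bound on $\rho'-\rho=h$ comes from Lemma~\ref{lem:cycles}.
\end{proof}

The bound involves neither $d$ nor the size of the supports. This is what lets us apply it infinitely many times while the supports grow.

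\subsection{Programs with Computable Weight}

\begin{proof}[Proof of Theorem~\ref{thm:extract}, case (a)]
If no optimality is required, take $d=0$, so that every flow is optimal. Whether we do this or $\Psi$ is decidable, being an optimal flow is a semi-decidable property of a finite rational table.

Fix $m\models\Phi$. Let $w=|\mu_1|=|\mu_2|$, and let $\mu$ be the function on $A\sqcup B$ that equals $\mu_1$ on $A$ and $\mu_2$ on $B$. The algorithm first searches for a tape $s$ with $P_1(s)>0$. If $w=0$, it searches forever and prints nothing, which is correct. Assume from now on that $w>0$. For rational $u$, the condition $w<u$ is then semi-decidable by hypothesis, and $u<\mu(v)$ is semi-decidable by Lemma~\ref{lem:tapes}.

\emph{Step 1: partial couplings.} For each $k\ge0$, search for a flow $\sigma_k$ such that
\[
|\sigma_k|>w-2^{-k},\qquad\text{and}\qquad\partial\sigma_k(v)<\mu(v)\ \text{ whenever }\ \partial\sigma_k(v)>0.
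\]
These are finitely many semi-decidable conditions. To see that the search succeeds, take a $\Psi$-coupling, restrict it to a finite part of its support that has mass greater than $w-2^{-k}$, and lower each value slightly to a positive rational. We have $\|\mu-\partial\sigma_k\|_1=2(w-|\sigma_k|)<2^{1-k}$, and hence
\begin{equation}\label{eq:close}
\|\partial\sigma_{k+1}-\partial\sigma_k\|_1<2^{2-k}.
\end{equation}

\emph{Step 2: forcing convergence.} The flows $\sigma_k$ need not converge, so we keep only their marginals. Search for an optimal flow $\rho_0$ with $\partial\rho_0=\partial\sigma_0$. Given $\rho_k$, search for an optimal flow $\rho_{k+1}$ with
\[
\partial\rho_{k+1}=\partial\sigma_{k+1},\qquad\|\rho_{k+1}-\rho_k\|_\infty\le2^{1-k}.
\]
One exists by~\eqref{eq:close} and Lemma~\ref{lem:stable}. The flows $\rho_k$ converge to some $\rho\ge0$ with $\|\rho-\rho_k\|_\infty\le2^{2-k}$. Thus $\rho(a,b)$ is computable from $m$, $a$ and $b$, and in particular lower semicomputable.

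\emph{Step 3: the limit is a $\Psi$-coupling.} Each $\rho_k$ vanishes outside $\Psi$, and so does $\rho$. Since $\partial\rho_k\le\mu$, Fatou's lemma gives $\partial\rho\le\mu$. For finite sets $F\subseteq A$ and $G\subseteq B$,
\[
\rho_k(F\times G)\ge|\rho_k|-\mu_1(A\setminus F)-\mu_2(B\setminus G).
\]
Here $|\rho_k|=|\sigma_k|\to w$. Letting $k\to\infty$, and then letting $F$ and $G$ exhaust $A$ and $B$, gives $|\rho|\ge w$. Together with $\partial\rho\le\mu$, this forces $\partial\rho=\mu$.

\emph{Step 4: the limit is optimal.} Let $\nu$ be any $\Psi$-coupling of $\mu_1$ and $\mu_2$, and apply Lemma~\ref{lem:cycles} to $f=\nu-\rho$. As $\partial f=0$, we get $h=0$. Since the circuits conform to $f$, the positive and negative parts satisfy $f^{\pm}=\sum_j\lambda_j\chi_j^{\pm}$.

Fix $j$. Where $\chi_j=1$ we have $\nu>0$, so these pairs lie in $\Psi$. Where $\chi_j=-1$ we have $\rho>0$. There are finitely many such pairs, so some $\rho_k$ is positive on all of them. For a small rational $\varepsilon>0$, the function $\rho_k+\varepsilon\chi_j$ is then a flow with the marginals of $\rho_k$. Optimality of $\rho_k$ gives $\cost(\chi_j^-)\le\cost(\chi_j^+)$. Multiplying by $\lambda_j$ and summing gives $\cost(f^-)\le\cost(f^+)$ in $[0,\infty]$. All terms are nonnegative, so
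\[
\cost(\rho)=\cost(\min(\rho,\nu))+\cost(f^-)\le\cost(\min(\rho,\nu))+\cost(f^+)=\cost(\nu).
\]
We conclude by Lemma~\ref{lem:enum} and Theorem~\ref{thm:complete}.
\end{proof}

\subsection{Difunctional Post-Conditions}

For a difunctional relation, a match never has to be revised, so we need no information about termination.

\begin{proof}[Proof of Theorem~\ref{thm:extract}, case (b)]
Fix $m\models\Phi$. Give each tape $s$ of $c_i$ the budget $P_i(s)$. Enumerate, without repetition, the pairs of tapes $(s_1,s_2)$ such that $(O_1(s_1),O_2(s_2))\in\Psi$. For each pair, let $u$ be the smaller of the two remaining budgets, subtract $u$ from both, and print $u$ with the memory $(O_1(s_1),O_2(s_2))$. This enumerates a sub-distribution $\gamma$ supported on $\Psi$. If $r_i(s)$ is the limit of the budget of $s$, then
\[
\mu_i(v)-\partial\gamma(v)=\sum_sr_i(s)\,[O_i(s)=v].
\]
It remains to show that every $r_i(s)$ is zero.

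Suppose that $r_1(s_1)>0$; the other case is symmetric. Let $a=O_1(s_1)$, let $B_0$ be the set of memories related to $a$, and let $A_0$ be the set of memories related to some element of $B_0$. Since $\mu_1(a)>0$ and a $\Psi$-coupling exists, $B_0$ is nonempty, and so $a\in A_0$. By difunctionality, a pair in $\Psi$ has its first component in $A_0$ exactly when it has its second component in $B_0$. Hence $\mu_1(A_0)=\mu_2(B_0)$ and $\partial\gamma(A_0)=\partial\gamma(B_0)$. The budget left over on $B_0$ thus equals the budget left over on $A_0$, which is positive. So some tape $s_2$ has $r_2(s_2)>0$ and $O_2(s_2)\in B_0$. But then the pair $(s_1,s_2)$ was processed, and this exhausted one of its two budgets, a contradiction.

We again conclude by Lemma~\ref{lem:enum} and Theorem~\ref{thm:complete}.
\end{proof}

\section{Judgments without Product Programs}

We now show that the hypotheses of Theorem~\ref{thm:extract} are needed. The counterexamples rule out the product itself, so they apply to every sound logic that produces programs.

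\subsection{A Dichotomy}

By Lemma~\ref{lem:enum}, the termination probabilities of programs with one input are exactly the lower semicomputable functions $w:\NN\to[0,1]$.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $R\subseteq\NN\times\NN$ be semi-decidable and let $w:\NN\to[0,1]$ be lower semicomputable. The following are equivalent.
\begin{enumerate}
\item[(i)] Every valid judgment $\J{\Phi}{c_1}{c_2}{R(x_1,x_2)}$ such that $|\sem{c_1}{m_1}|=w(m(z_1))$ for all $m\models\Phi$ has a product. (The programs may have inputs besides $z_1$.)
\item[(ii)] $R$ is difunctional, or $w$ is computable on $\{z:w(z)>0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorems~\ref{thm:extract} and~\ref{thm:sound} show that (ii) implies (i). Assume (i), and assume that $R$ is not difunctional. Choose $(a,b),(a,b'),(a',b)\in R$ with $(a',b')\notin R$. Then $a\ne a'$ and $b\ne b'$. For $z\in\NN$ and $y\in\QQ_{\ge0}$, write $w$ for $w(z)$ and put
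\[
\alpha=\max\bigl(\min(w,y),\ w/2\bigr),\qquad\beta=\min\bigl(\max(w-y,0),\ w/2\bigr).
\]
Then
\[
\alpha+\beta=w,\qquad\alpha-\beta=\max\bigl(\min(w,\,2y-w),\ 0\bigr).
\]
Both $\alpha$ and $\beta$ are continuous and nondecreasing in $w$, so they are lower semicomputable in $(z,y)$. By Lemma~\ref{lem:enum}, there is a program $c_1$ with inputs $z_1,y_1$ that returns $x_1=a$ with probability $\alpha$, returns $x_1=a'$ with probability $\beta$, and otherwise diverges. We count its local variables in $X_1$. Define $c_2$ in the same way with $b$ and $b'$.

Let $\Phi$ be $z_1=z_2\wedge y_1=y_2$. Since $(a',b')\notin R$, an $R$-coupling of the outputs must give mass $\beta$ to each of $(a,b')$ and $(a',b)$, and mass $\alpha-\beta\ge0$ to $(a,b)$. These values do define an $R$-coupling, so the judgment is valid. By (i) it has a product, and by Lemma~\ref{lem:enum} the function $\alpha-\beta$ is lower semicomputable in $(z,y)$.

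Given $z$, we can therefore enumerate the pairs of rationals $(y,u)$ with $0<u<\alpha-\beta$. Each such pair certifies that $w<2y-u$. If $w>0$, there is a rational $y$ with $w/2<y<w$. For this $y$ we have $\alpha-\beta=2y-w>0$, so the certified upper bounds come arbitrarily close to $w$. Together with the lower bounds for $w$, they compute $w(z)$ to any precision.
\end{proof}

\subsection{Approximate Products and Other Post-Conditions}

One might hope to keep the marginals exact and let the post-condition fail with small probability. For diverging programs this is impossible as well, already for stochastic domination. In the next statement, products for the trivial post-condition $\top$ do exist, by Theorem~\ref{thm:extract}(b).

\begin{proposition}\label{prop:approx}
There is a valid judgment $\J{z_1=z_2}{c_1}{c_2}{x_1\le x_2}$ with the following property. For every product $c$ of $\J{z_1=z_2}{c_1}{c_2}{\top}$ and every $N\ge2$, there is a memory $m\models z_1=z_2$ such that $|\sem{c}{m}|=1$ and $\Pr_{\sem{c}{m}}[x_1\le x_2]\le3/N$.
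\end{proposition}

\begin{proof}
Read the input $z$ as the code of a command $c$ and a number $N\ge2$. Let $m$ set $z_1$ and $z_2$ to $z$ and all other variables to $0$. Let $\gamma$ be the law of $(x_1,x_2)$ under $\sem{c}{m}$, and let $\gamma_T$ be the part of it that comes from the first $T$ tapes of $c$. The $\gamma_T$ are finite rational tables, computable from $z$ and $T$, and they increase to $\gamma$.

We enumerate the laws of $x_1$ under $c_1$ and of $x_2$ under $c_2$ in at most $N$ rounds; Lemma~\ref{lem:enum} then supplies the programs. Round $1$ gives mass $1/N$ to $0$ on the left and to $N-1$ on the right. Round $j+1$ gives mass $1/N$ to $N-j$ on the left and to $N-j-1$ on the right. Let $M_j$ be the function on $\NN\sqcup\NN$ that records the masses after round $j$. After round $j<N$, search for the least $T_j\ge T_{j-1}$, where $T_0=0$, such that
\[
|\gamma_{T_j}|>j/N-1/N^2.
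\]
Proceed to round $j+1$ only if the search succeeds and $\partial\gamma_{T_j}\le M_j$.

If round $j$ is the last, we can match the left value $0$ with the right value $N-j$, and every other left value with itself. So the judgment is valid.

Now let $c$ be a product for the post-condition $\top$, and let $z$ code $(c,N)$. If round $j<N$ were the last, then $\partial\gamma=M_j$, so the search would succeed and the test would pass. Hence all $N$ rounds occur, $\partial\gamma=M_N$, and $|\gamma|=1$. Put $\theta_j=\gamma_{T_j}$ for $j<N$, and $\theta_N=\gamma$. For $1\le j<N$, the increment $\theta_{j+1}-\theta_j$ is nonnegative, and
\[
\partial(\theta_{j+1}-\theta_j)\le(M_{j+1}-M_j)+(M_j-\partial\theta_j).
\]
The last term is nonnegative and has mass less than $1/N^2$ on each side. So the increment has mass less than $2/N^2$ outside the pair $(N-j,N-j-1)$, and this pair violates $x_1\le x_2$. Therefore $\Pr_\gamma[x_1\le x_2]\le|\theta_1|+2(N-1)/N^2\le3/N$.
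\end{proof}

The assumption that $\Psi$ is semi-decidable is needed even for loop-free programs.

\begin{proposition}
There is an assertion $\Psi$ with semi-decidable negation such that the judgment $\J{\top}{x_1\rnd\{0,1\}}{x_2\rnd\{0,1\}}{\Psi}$ is valid and has no product.
\end{proposition}

\begin{proof}
Let $U,V$ be disjoint semi-decidable sets that no decidable set separates. Let $z_1\in X_1$ be a further variable, and take
\[
\Psi\triangleq(z_1\in U\Rightarrow x_1=x_2)\wedge(z_1\in V\Rightarrow x_1\ne x_2).
\]
The judgment is valid because $U$ and $V$ are disjoint. Suppose that $c$ is a product. Given a value for $z_1$, set the other variables to $0$ and search for a tape $s$ with $P_c(m,s)>0$. One exists because $|\sem{c}{m}|=1$. Testing whether $O_c(m,s)$ satisfies $x_1=x_2$ then separates $U$ from $V$, a contradiction.
\end{proof}

\subsection{Products with Oracles}

If one only wants to know that a coupling exists, the product does not have to be executable. Our results then give completeness for all of \prhl.

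\begin{corollary}\label{cor:oracle}
Allow the expressions in derivations and products, but not those in $c_1$ and $c_2$, to be primitive recursive relative to a set $Z\subseteq\NN$.
\begin{enumerate}
\item[(a)] Let $Z$ be the $k$-th Turing jump of the empty set, with $k\ge1$. A \prhl{} judgment with a $\Sigma_{k+1}$ post-condition is valid if and only if it is derivable in \xplus{} with some product.
\item[(b)] All valid \prhl{} judgments with decidable post-conditions have products if and only if $Z$ computes the halting set.
\end{enumerate}
\end{corollary}

\begin{proof}
The proofs of Theorems~\ref{thm:sound}, \ref{thm:complete} and~\ref{thm:extract} are unchanged when all algorithms may query $Z$. In (a), the set $Z$ is arithmetical, so side conditions remain sentences of arithmetic. In (b), only the construction of the product is used. If $Z$ computes the halting set, then it computes every termination probability, because these are lower semicomputable. By Post's theorem, a $\Sigma_{k+1}$ assertion is semi-decidable relative to the $k$-th jump. Case (a) of Theorem~\ref{thm:extract} and soundness now give (a) and one direction of (b). Conversely, a product for example~\eqref{eq:example} makes the complement of the halting set semi-decidable relative to $Z$, so $Z$ computes the halting set.
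\end{proof}

Every assertion is $\Sigma_{k+1}$ for some $k\ge1$. Allowing all finite jumps and erasing the products therefore yields a proof system for \prhl{} that is complete relative to arithmetic, without termination assumptions. The existence of such a system is the theorem of Sun, Kulicki and Jiang~\cite{SKJ}. Part (b) shows that their theorem cannot be strengthened to give executable witnesses in general.

\section{Application: Time Reversal and Convergence}

\subsection{A Queue and a Running Maximum}

The plans in the completeness proof are generic, but a plan written by hand can be short. We illustrate this with a classical time reversal argument~\cite{Loynes}. Let $g$ be a fixed primitive distribution on the integers, and consider
\begin{align*}
\mathsf{queue}\triangleq{}& i_1\gets0;\ x_1\gets0;\\
&\kw{while}\ i_1<T_1\ \kw{do}\ (v_1\rnd g;\ x_1\gets\max(x_1+v_1,0);\ i_1\gets i_1+1),\\
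\mathsf{peak}\triangleq{}& i_2\gets0;\ x_2\gets0;\ y_2\gets0;\\
&\kw{while}\ i_2<T_2\ \kw{do}\ (v_2\rnd g;\ y_2\gets y_2+v_2;\ x_2\gets\max(x_2,y_2);\ i_2\gets i_2+1).
\end{align*}
To derive $\J{T_1=T_2}{\mathsf{queue}}{\mathsf{peak}}{x_1=x_2}$, read $n$ as a list of integers $(u_1,\dots,u_\ell)$ and apply [\textsc{Replay}] with
\[
q=[\ell=T_1]\prod_jg(u_j),\qquad\tau_1=(0,u_1,\dots,0,u_\ell),\qquad\tau_2=(0,u_\ell,\dots,0,u_1).
\]
Each $\tau_i$ is injective in $n$, so the series in the Hoare premises have at most one nonzero term, and their value is the product that the replay accumulates. For the last premise, the left loop maintains that $x_1$ is the largest suffix sum of the samples read so far. The right loop maintains that $y_2$ is the sum of its samples and $x_2$ is their largest prefix sum. Empty sums are included in both cases. Since the two lists of samples are reverses of each other, the final values agree. In this coupling, the first sample of one program is the last sample of the other.

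\subsection{Exact Convergence Bounds}

In~\cite{BGHS17}, the total variation distance $\TV(\nu_1,\nu_2)=\frac12\sum_v|\nu_1(v)-\nu_2(v)|$ between two outputs is bounded by the probability that they differ in a product. For causal couplings this method fails on some rapidly mixing chains~\cite{KR}. In \xplus{} it loses nothing.

\begin{corollary}
Let $c_1,c_2$ be lossless. Then \xplus{} derives $\JP{\top}{c_1}{c_2}{\top}{c}$ for some $c$ such that, for every $m$,
\[
\Pr\nolimits_{\sem{c}{m}}[x_1\ne x_2]=\TV(\nu_1,\nu_2),
\]
where $\nu_i$ is the law of $x_i$ under $\sem{c_i}{m_i}$.
\end{corollary}

\begin{proof}
The distance $\TV(\nu_1,\nu_2)$ is the least probability of disagreement over all couplings of $\nu_1$ and $\nu_2$~\cite{Lindvall}, and these couplings lift to memories. Apply Theorem~\ref{thm:extract}(a) with $\Psi=\top$ and $d=[x_1\ne x_2]$.
\end{proof}

The number of steps of a chain can be an input, so a single product is exact for all times and all pairs of starting states. Path coupling~\cite{BD} is covered in the same way. Take a lossless program for one transition, and let $d$ be a computable integer-valued path metric. The $d$-optimal product then attains the least possible expected distance from each pair of states. In both cases, estimating the resulting quantity remains a separate task.

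\section{Related Work}

Probabilistic product programs and \xprhl{} are due to Barthe, Gr\'egoire, Hsu and Strub~\cite{BGHS17}; Hsu~\cite{Hsu} gives a longer account. Our completeness proof uses their deterministic theorem as its last step. Arya et al.~\cite{GradInf} construct sound products of higher-order programs and run them to estimate gradients, an application in which the existence of a coupling is not enough.

The closest completeness results are those of Avanzini et al.~\cite{eRHL} and of Sun, Kulicki and Jiang~\cite{SKJ}. Barthe, Gao, Wang and Zhou~\cite{BGWZ} use transport duality to extend the former to all bounded quantitative post-conditions, for almost surely terminating programs. The judgments of these logics assert that a coupling exists. Ours also contain a program that samples it, and Theorem~\ref{thm:dichotomy} shows that this is a strictly stronger requirement.

The rule [\textsc{Replay}] combines familiar ideas. Running a program deterministically on a weighted list of samples is the trace semantics of probabilistic programming~\cite{BDGS}. Choosing samples before they are needed is the eager sampling of cryptographic proofs, and it underlies the presampling tapes of Gregersen et al.~\cite{Clutch}. The interval construction in Theorem~\ref{thm:complete} is the north-west corner rule for transportation problems, followed by the usual gluing of couplings.

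Lemmas~\ref{lem:cycles} and~\ref{lem:stable} are versions of classical facts about the decomposition and sensitivity of network flows~\cite{AMO,GV}. Step 4 in the proof of Theorem~\ref{thm:extract} is a discrete case of the principle that cyclically monotone transport plans are optimal~\cite{Pratelli,BGMS}. What we add is their use to compute one exact optimal coupling on an infinite space, uniformly in the input. We have not found this effective form of Strassen's theorem, or the accompanying dichotomy, in the literature.

Several neighboring statements are known to fail effectively. Manaster and Rosenstein~\cite{MR} show this for Hall's marriage theorem. Raskin~\cite{Raskin} gives computable measures on infinite sequences that have an order-respecting coupling but no computable one. Lee, Boche and Kutyniok~\cite{LBK} show that optimizers cannot be computed for many problems with real parameters, including linear programs. Our setting differs in that mass is divisible and summable, the space is countable, and costs are exact rationals.

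\section{Conclusion and Future Directions}

With one more rule, \xprhl{} derives every product program of our language, up to equality of output distributions. For lossless programs and semi-decidable post-conditions, a \prhl{} judgment is valid exactly when it has a derivable product. For diverging programs, this equivalence depends on the shape of the post-condition and on the computability of the termination probability.

Our general products use unbounded search, and it would be useful to identify classes of programs that have efficient ones. Our completeness theorem also relies on [\textsc{Replay}]; we have not characterized what the original rules derive without it. Finally, the proof of Lemma~\ref{lem:stable} uses the fact that there are only two marginals, and we do not know whether Theorem~\ref{thm:extract} extends to products of three or more programs.

\begin{thebibliography}{99}
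\small
\bibitem{AMO} R.~K. Ahuja, T.~L. Magnanti and J.~B. Orlin. \emph{Network Flows: Theory, Algorithms, and Applications}. Prentice Hall, 1993.
\bibitem{GradInf} G.~Arya, M.~Huot, M.~Schauer, A.~K. Lew and F.~A. Saad. GradInf: Gradient estimation as probabilistic inference. arXiv:2607.07840, 2026.
\bibitem{eRHL} M.~Avanzini, G.~Barthe, D.~Davoli and B.~Gr\'egoire. A quantitative probabilistic relational Hoare logic. In \emph{POPL}, 2025.
\bibitem{BEGHSS15} G.~Barthe, T.~Espitau, B.~Gr\'egoire, J.~Hsu, L.~Stefanesco and P.-Y. Strub. Relational reasoning via probabilistic coupling. In \emph{LPAR}, 2015. arXiv:1509.03476.
\bibitem{BGWZ} G.~Barthe, M.~Gao, T.~Wang and L.~Zhou. Complete quantum relational Hoare logics from optimal transport duality. In \emph{LICS}, 2025. arXiv:2501.15238.
\bibitem{BGHS17} G.~Barthe, B.~Gr\'egoire, J.~Hsu and P.-Y. Strub. Coupling proofs are probabilistic product programs. In \emph{POPL}, 2017. arXiv:1607.03455.
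\bibitem{BGZ09} G.~Barthe, B.~Gr\'egoire and S.~Zanella B\'eguelin. Formal certification of code-based cryptographic proofs. In \emph{POPL}, 2009.
\bibitem{BGMS} M.~Beiglb\"ock, M.~Goldstern, G.~Maresch and W.~Schachermayer. Optimal and better transport plans. \emph{Journal of Functional Analysis}, 256, 2009. arXiv:0802.0646.
\bibitem{BDGS} J.~Borgstr\"om, U.~Dal Lago, A.~D. Gordon and M.~Szymczak. A lambda-calculus foundation for universal probabilistic programming. In \emph{ICFP}, 2016.
\bibitem{BD} R.~Bubley and M.~Dyer. Path coupling: A technique for proving rapid mixing in Markov chains. In \emph{FOCS}, 1997.
\bibitem{Cook} S.~A. Cook. Soundness and completeness of an axiom system for program verification. \emph{SIAM Journal on Computing}, 7, 1978.
\bibitem{GV} F.~Granot and A.~F. Veinott, Jr. Substitutes, complements and ripples in network flows. \emph{Mathematics of Operations Research}, 10, 1985.
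\bibitem{Clutch} S.~O. Gregersen, A.~Aguirre, P.~G. Haselwarter, J.~Tassarotti and L.~Birkedal. Asynchronous probabilistic couplings in higher-order separation logic. In \emph{POPL}, 2024.
\bibitem{Hsu} J.~Hsu. \emph{Probabilistic Couplings for Probabilistic Reasoning}. PhD thesis, University of Pennsylvania, 2017. arXiv:1710.09951.
\bibitem{KR} V.~S.~A. Kumar and H.~Ramesh. Coupling vs.\ conductance for the Jerrum--Sinclair chain. \emph{Random Structures \& Algorithms}, 18, 2001.
\bibitem{LBK} Y.~Lee, H.~Boche and G.~Kutyniok. Computability of optimizers. arXiv:2301.06148, 2023.
\bibitem{Lindvall} T.~Lindvall. \emph{Lectures on the Coupling Method}. Dover, 2002.
\bibitem{Loynes} R.~M. Loynes. The stability of a queue with non-independent inter-arrival and service times. \emph{Proceedings of the Cambridge Philosophical Society}, 58, 1962.
\bibitem{MR} A.~B. Manaster and J.~G. Rosenstein. Effective matchmaking (recursion theoretic aspects of a theorem of Philip Hall). \emph{Proceedings of the London Mathematical Society}, 25, 1972.
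\bibitem{Pratelli} A.~Pratelli. On the sufficiency of $c$-cyclical monotonicity for optimality of transport plans. \emph{Mathematische Zeitschrift}, 258, 2008.
\bibitem{Raskin} M.~A. Raskin. Coupling of computable measures coordinated with an order relation is not always computable. \emph{Moscow University Mathematics Bulletin}, 2012.
\bibitem{Strassen} V.~Strassen. The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics}, 36, 1965.
\bibitem{SKJ} X.~Sun, P.~Kulicki and S.~Jiang. Relative completeness of probabilistic relational Hoare logic. arXiv:2612.42863.
\bibitem{ZL} A.~K. Zvonkin and L.~A. Levin. The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms. \emph{Russian Mathematical Surveys}, 25, 1970.
\end{thebibliography}

\end{document}
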